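# Limits of Sensor Placement for Global Identifiability of Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of unknown nonzero transfer functions on a known directed graph, in which every node is excited and only some nodes are measured. Van Waarde, Tesi and Camlibel gave a polynomial-time test for identifiability of *all* network matrices on such a graph, and asked how to find a smallest set of measured nodes that passes it. We establish two limits. First, in a random directed graph with $n$ nodes and edge probability $d/n$, where $\ln^2 n\le d\le\sqrt n$, with high probability only $\Theta(n\log d/d)$ nodes can be left unmeasured, although each individual network matrix is determined by $O(d^2)$ nodes. Second, for every fixed $\varepsilon>0$, the minimum number of measured nodes is NP-hard to approximate within $n^{1-\varepsilon}$. This holds even for acyclic graphs with in- and out-degrees at most two that are generically identifiable from two nodes. Unless P = NP, no efficient algorithm therefore has a better approximation exponent than measuring every node.

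## I. Introduction

Many large systems are modelled by a directed graph whose nodes carry signals and whose edges carry transfer functions [4], [5]. Even when the graph is known and all nodes can be excited, measuring all of them may be impractical. One then looks for a small set of sensors from which the transfer functions can still be recovered.

Two versions of this requirement have been characterized. *Generic* identifiability concerns almost all network matrices. Hendrickx, Gevers and Bazanella [3] showed that it amounts to the existence of vertex-disjoint paths, and allocation heuristics for it were developed in [6], [7]. *Global* identifiability concerns all network matrices. After giving a sufficient condition in [2], van Waarde, Tesi and Camlibel [1] characterized it by their graph simplification process, which runs in polynomial time.

The paper [1] closes by proposing the minimum sensor placement problem for global identifiability. We ask how far its test for a given sensor set can be extended in this direction. We know of no earlier inapproximability result for this problem. The closest work concerns zero forcing, which governs strong structural controllability [8]. Minimum zero forcing sets are NP-hard to compute [9], and they are large in random graphs [10].

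Our contributions are as follows.

1. For random directed graphs with edge probability $d/n$ and $\ln^2n\le d\le\sqrt n$, we determine up to a constant factor how many nodes can be left unmeasured. At $d=\ln^2 n$, global identifiability requires $(1-o(1))n$ sensors, whereas every individual network matrix, however degenerate, is determined by $O(\log^4 n)$ sensors.
2. We construct acyclic networks with in- and out-degrees at most two that need two sensors generically. Their global sensor number is, up to explicit factors, a prescribed power of the minimum weight of a given monotone circuit.
3. For these networks and fixed $0<\varepsilon<1/2$, we prove that two cases are NP-hard to distinguish. In the first, $n^\varepsilon$ sensors identify the whole network. In the second, no $n^{1-\varepsilon}$ sensors identify the outgoing transfer functions of more than $\varepsilon n$ nodes.

Sections II and III contain the notation and the problem. Section IV turns the rank condition for identifiability into a condition on sets of nodes. Sections V, VI and VII prove the three results in order. Section VIII compares them with generic sensor placement, and Section IX concludes.

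## II. Preliminaries

### A. Graphs and words

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and has no self-loops or repeated edges. We write $n=|\mathcal V|$, and $\mathcal N_i^+$ and $\mathcal N_i^-$ for the out- and in-neighbours of node $i$. A *source* has no in-neighbours and a *sink* has no out-neighbours. Paths of length zero are allowed. A set *avoids* another set if the two are disjoint.

Words are concatenated by juxtaposition. The length of a word $\alpha$ is $|\alpha|$, and $\varnothing$ is the empty word.

### B. Monotone circuits

A *monotone circuit* $\Phi$ is a list of $\sigma$ gates. The first $q\ge2$ gates are the inputs and form a set $\Sigma$. Each later gate is the AND or the OR of two earlier gates. The last gate $o$ is the output, and it is not an input.

The circuit *accepts* $X\subseteq\Sigma$ if $o$ is true when exactly the inputs in $X$ are true. Its *minimum weight* $\kappa$ is the least size of an accepted set, so $1\le\kappa\le q$.

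We describe gates by *rules*. The gate $g=a\wedge b$ has the rule $(\{a,b\},g)$, and $g=a\vee b$ has the rules $(\{a\},g)$ and $(\{b\},g)$. A non-input gate $g$ is true exactly when it has a rule $(P,g)$ in which all gates of $P$ are true.

## III. Problem statement and motivation

We use the model of [1]. The scalar node signals satisfy
$$w=Gw+r+v,$$
where $r$ excites every node and $v$ is a disturbance. The nodes in $\mathcal C\subseteq\mathcal V$ are measured. The network matrix $G(z)$ is *admissible*, written $G\in\mathcal A(\mathcal G)$, if:

- **P1.** Its entries are proper real rational functions.
- **P2.** $G_{ji}\ne0$ exactly when $(i,j)\in\mathcal E$.
- **P3.** No principal minor of $I-G(\infty)$ vanishes.

Put $T(G)=(I-G)^{-1}$. Experiments reveal the submatrix $T_{\mathcal C,\mathcal V}(G)$.

**Definition 1.** The pair $(i,\mathcal N_i^+)$ is *identifiable* from $\mathcal C$ if any two admissible matrices with the same $T_{\mathcal C,\mathcal V}$ have the same $i$-th column. The graph is *(globally) identifiable* from $\mathcal C$ if this holds for every $i$. The least size of such a set $\mathcal C$ is the *sensor number* $s(\mathcal G)$.

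We also say that $\mathcal C$ *determines* a particular matrix $G$ if no other admissible matrix has the same $T_{\mathcal C,\mathcal V}$. Generic identifiability asks for such uniqueness at almost all $G$. By [3], it holds exactly when, for every $i$, there are $|\mathcal N_i^+|$ vertex-disjoint paths from $\mathcal N_i^+$ to $\mathcal C$.

**Example 1.** Take the edges $(1,2),(2,3),(2,4),(3,5),(4,5)$ and $\mathcal C=\{5\}$. Then $T_{51}=T_{52}G_{21}$ with $T_{52}=G_{53}G_{32}+G_{54}G_{42}$. Generically this determines $G_{21}$. If the two terms cancel, however, a signal injected at node 2 stays within $\{2,3,4\}$, and $G_{21}$ cannot be recovered. A global guarantee must account for every set in which a signal can stay hidden in this way.

**Problem 1.** How large is $s(\mathcal G)$, and how well can it be approximated in polynomial time?

## IV. Rank conditions and signal patterns

We use two known results. Ranks are taken over $\mathbb R(z)$.

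**Lemma 1** ([2]; see [1, Lemma 1])**.** *The pair $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$ if and only if $T_{\mathcal C,\mathcal N_i^+}(G)$ has full column rank for every $G\in\mathcal A(\mathcal G)$.*

The *graph simplification process* for a set $\mathcal U$ starts from $\mathcal W=\mathcal C$ and repeats two operations for as long as possible. One deletes the edges that start in $\mathcal W$. The other replaces a node $k\in\mathcal W\setminus\mathcal U$ by $j$, provided that $j$ is the only in-neighbour of $k$ currently reachable from $\mathcal U$.

**Proposition 1** ([1, Theorem 2])**.** *The pair $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$ if and only if the process for $\mathcal U=\mathcal N_i^+$ ends with $\mathcal U\subseteq\mathcal W$.*

The following sets are the counterparts of forts in zero forcing [11].

**Definition 2.** A set $\mathcal F\subseteq\mathcal V$ is a *$\mathcal U$-pattern* if
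$$|\mathcal F\cap(\{v\}\cup\mathcal N_v^-)|\ne1\qquad\text{for all }v\notin\mathcal U.\tag{1}$$

**Lemma 2.**

*(a) For every admissible $G$ and rational vector $x$, the support of $T_{\mathcal V,\mathcal U}(G)x$ is a $\mathcal U$-pattern.*

*(b) If no nonempty $\mathcal N_i^+$-pattern avoids $\mathcal C$, then $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$. For acyclic graphs the converse holds too.*

**Proof.** The vector $w=T_{\mathcal V,\mathcal U}x$ satisfies
$$w_v=\sum_{j\in\mathcal N_v^-}G_{vj}w_j\qquad(v\notin\mathcal U).\tag{2}$$
Such an equation cannot have exactly one nonzero term. This proves (a). Since $T$ is invertible, Lemma 1 then gives the first claim in (b).

For the converse, let $\mathcal U=\mathcal N_i^+$ and let $w$ be the indicator vector of a nonempty $\mathcal U$-pattern avoiding $\mathcal C$. By (1), we can choose nonzero real gains, row by row, so that (2) holds. The other edges receive gain 1. In an acyclic graph all principal minors of $I-G$ equal 1, so $G$ is admissible. The nonzero vector $(I-G)w$ is supported on $\mathcal U$ and gives a kernel vector of $T_{\mathcal C,\mathcal U}$. Now apply Lemma 1. ∎

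Given a $\mathcal U$-pattern $\mathcal F$, call the nodes outside it *silent*. In acyclic graphs we use two consequences of (1).

- **(R)** Every node of $\mathcal F$ is reachable from $\mathcal U\cap\mathcal F$, because each node of $\mathcal F\setminus\mathcal U$ has an in-neighbour in $\mathcal F$. In particular, $\mathcal F$ is empty if $\mathcal U$ is silent.
- **(Z)** If $v\notin\mathcal U$ and all but one of the nodes in $\{v\}\cup\mathcal N_v^-$ are known to be silent, then the remaining node is silent too.

## V. The sensor number of random networks

It is observed in [1, Section VII] that the rows which give $T_{\mathcal C,\mathcal N_i^+}$ full rank may depend on $G$. In random networks this dependence forces almost all nodes to be measured. Our lower bound adapts an argument for zero forcing from [10], and part (c) uses unique neighbours as in the theory of expander codes [12].

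**Theorem 1.** *Let $\ln^2n\le d\le\sqrt n$ and $t=\lceil 3n\ln d/d\rceil$. Let $\mathcal G$ contain each possible directed edge independently with probability $p=d/n$. With probability tending to one as $n\to\infty$, the following statements hold.*

*(a) For every $\mathcal C$ with $|\mathcal C|\le n-4t$, the pair $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$ for fewer than $t$ nodes $i$.*

*(b) $n-4t<s(\mathcal G)\le n-\lfloor n\ln d/(4d)\rfloor$.*

*(c) For every $G\in\mathcal A(\mathcal G)$, a sample of $\lceil16d^2\rceil$ independent uniform nodes determines $G$ with probability at least $1-1/n$.*

**Proof.** Fix a set $\mathcal S$ of $\lfloor n\ln d/(4d)\rfloor$ nodes. We first check that four properties hold with probability tending to one.

**E1.** *For all disjoint sets $A,B$ of size $t$, there is an edge from $A$ to $B$.* The failure probability is at most $(en/t)^{2t}e^{-pt^2}\le d^{2t}d^{-3t}$.

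**E2.** *All out-degrees are at most $2d$.* By Chernoff's bound, the failure probability is at most $ne^{-d/3}$.

**E3.** *For every $i$ and every $A\subseteq\mathcal V\setminus\{i\}$ with $1\le|A|\le n/(2d)$, some node outside $A\cup\{i\}\cup\mathcal N_i^+$ has exactly one in-neighbour in $A$.* Put $f=|A|$. Each of at least $n/2$ candidates qualifies independently with probability $fp(1-p)^f\ge fp/2$. The failure probability is at most $\sum_{f\ge1}n^{f+1}e^{-fd/4}$.

**E4.** *For all $j\in\mathcal S$ and $i\ne j$, some node outside $\mathcal S\cup\mathcal N_i^+$ has $j$ as its only in-neighbour in $\mathcal S$.* Each of at least $n/2$ candidates qualifies independently with probability at least $p(1-p)^{|\mathcal S|}\ge pd^{-1/3}$. The failure probability is at most $n^2\exp(-d^{2/3}/2)$.

All four bounds tend to zero. Assume E1–E4 from now on.

*(a)* Every set of at least $3t$ nodes induces a subgraph with exactly one strongly connected component of size at least $t$. Uniqueness follows from E1. For existence, suppose that all components are smaller, and list them so that edges between them go forward. Some initial segment has between $t$ and $2t$ nodes. It receives no edge from the rest of the set, contrary to E1.

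Start with $\mathcal S_0=\mathcal V\setminus\mathcal C$, and let $\mathcal F_r$ be the large component of $\mathcal S_r$. If some node $k_r\notin\mathcal F_r$ has exactly one in-neighbour $j_r$ in $\mathcal F_r$, put $\mathcal S_{r+1}=\mathcal S_r\setminus\{j_r\}$ and continue. The components exist for $r\le t$, and uniqueness gives $\mathcal F_{r+1}\subseteq\mathcal F_r\setminus\{j_r\}$.

Thus $k_r$ lies outside all later large components and receives no edge from them. In particular, the nodes $k_r$ are distinct. If $t$ steps were possible, the sets $\mathcal F_t$ and $\{k_0,\dots,k_{t-1}\}$ would contradict E1. We therefore obtain a strongly connected set $\mathcal F$ of size at least $t$ that avoids $\mathcal C$, and such that no outside node has exactly one in-neighbour in $\mathcal F$.

Suppose that $\mathcal N_i^+$ meets $\mathcal F$, and run the simplification process for $\mathcal N_i^+$. As long as $\mathcal W$ has avoided $\mathcal F$, all edges starting in $\mathcal F$ remain, and all nodes of $\mathcal F$ are reachable. Hence no node of $\mathcal W$ can be replaced by a node of $\mathcal F$. So $\mathcal W$ never meets $\mathcal F$, and $(i,\mathcal N_i^+)$ is not identifiable by Proposition 1. The nodes without an out-neighbour in $\mathcal F$ lie outside $\mathcal F$, and by E1 there are fewer than $t$ of them.

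*(b)* The lower bound follows from (a). By E4, an $\mathcal N_i^+$-pattern contained in $\mathcal S$ contains no node other than $i$. The set $\{i\}$ violates (1) at $i$. By Lemma 2, the graph is identifiable from $\mathcal V\setminus\mathcal S$.

*(c)* If $\mathcal F$ is a nonempty $\mathcal N_i^+$-pattern, then $\mathcal F\setminus\{i\}$ is nonempty, and E3 gives $|\mathcal F|>n/(2d)$.

Fix $G$ and $i$, and draw the nodes of $\mathcal C$ one at a time. By E2, the kernel of $T_{\mathcal C,\mathcal N_i^+}(G)$ initially has dimension at most $2d$. While it contains some $x\ne0$, the next node falls in the support of $T_{\mathcal V,\mathcal N_i^+}x$ with probability at least $1/(2d)$, by Lemma 2(a). In that event the dimension drops.

Comparing with a binomial variable of mean at least $8d$, Chernoff's bound shows that the final kernel is nonzero with probability at most $e^{-2d}$. So all $n$ kernels vanish with probability at least $1-1/n$.

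Finally, if $T_{\mathcal C,\mathcal V}(\bar G)=T_{\mathcal C,\mathcal V}(G)$, then $T_{\mathcal C,\mathcal V}(G)(\bar G-G)=0$. Column $i$ of $\bar G-G$ is supported on $\mathcal N_i^+$, so it is zero when the corresponding kernel vanishes. ∎

## VI. From circuits to networks

Theorem 1 leaves open whether a small sensor set can be found when one exists. To answer this, we encode circuits in networks.

The difficulty is that the simplification process moves measured nodes but never multiplies them. A few sensors must therefore serve many parts of the network. We achieve this through the reachability condition in the process. A sensor in a tree directed towards its root can observe any leaf below it, provided that no other leaf below it is reachable.

Fix a monotone circuit $\Phi$ with parameters $q,\sigma,\kappa$, and an integer $m\ge1$. We construct a graph $\mathcal H$ in three steps.

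1. **Blocks.** A block has nodes $g$ and $g'$ for every gate $g$, and a *check node* for every rule. Its edges are:
   - $g\to g'$ for every gate $g$;
   - $o\to g$ and $o'\to g$ for every gate $g\ne o$;
   - for every rule $(P,g)$, edges to its check node from $g'$ and from both $p$ and $p'$ for all $p\in P$.

   The node $o$ is the *entry*, and the nodes $a'$ with $a\in\Sigma$ are the *exits*. Take a copy $B(\ell,w)$ for every level $1\le\ell\le m$ and word $w\in\Sigma^m$. At level zero, $B(0,w)$ is a single node, which is both its entry and its only check node.

2. **Links.** For $\ell\ge1$, add an edge from exit $a'$ of $B(\ell,w)$ to the entry of $B(\ell-1,aw_1\cdots w_{m-1})$.

3. **Collectors.** For every level $\ell$ and every type $c$ of check node at that level, form a tree with nodes $[\ell,c,\alpha]$, where $|\alpha|\le m$. Its edges are $[\ell,c,\alpha a]\to[\ell,c,\alpha]$. The leaf $[\ell,c,w]$ is the check node of type $c$ in $B(\ell,w)$.

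The graph $\mathcal H$ is acyclic and has $O(m\sigma q^m)$ nodes and edges. Its in-degrees are at most $\max\{q,5\}\le2\sigma$. There are at most $2m(\sigma-q)+1\le2m\sigma$ collectors, and their roots are the only sinks.

Given a starting block $B(L,u)$, write
$$B_\alpha=B(L-j,\ \alpha u_1\cdots u_{m-j}),\qquad \alpha\in\Sigma^j,\quad 0\le j\le L.\tag{3}$$
These blocks are distinct, and no other block is reachable from $B_\varnothing=B(L,u)$. The entry of $B_{a\alpha}$ has exactly one in-neighbour in these blocks, namely exit $a'$ of $B_\alpha$.

From each starting block, the network thus looks like $\Phi$ composed with itself, an operation used to amplify gaps in [13]. The links let all starting blocks share their copies of $\Phi$, and the collectors let them share their sensors.

**Lemma 3.** $s(\mathcal H)\le2m^2\sigma^2\kappa^{m-1}$.

**Proof.** Let $Y$ be an accepted set of size $\kappa$, and put
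$$A=\{\varnothing\}\cup\bigcup_{j=0}^{m-1}Y^j\Sigma .$$
In every collector, measure the nodes whose words lie in $A$. Since $|A|\le m\sigma\kappa^{m-1}$, the number of sensors is within the stated bound.

Let $\mathcal U=\mathcal N_i^+$, and let $\mathcal F$ be a $\mathcal U$-pattern avoiding the sensors. By Lemma 2 and (R), it suffices to show that $\mathcal U$ is silent.

If $i$ belongs to a collector, possibly as a leaf, the nodes reachable from $i$ form a path to a measured root. Applying (Z) backwards along this path proves the claim.

Otherwise $i$ is a node $g$ or $g'$ in a block $B(L,u)$ with $L\ge1$. Use the notation (3). The set $\mathcal U$ contains only nodes of $B_\varnothing$ and entries of blocks $B_a$ with $a\in\Sigma$.

*Step 1: if $\alpha\in A$ and $|\alpha|\le L$, all check nodes of $B_\alpha$ are silent.* Consider the measured node $[L-|\alpha|,c,\alpha]$. Among the leaves below it, only the one in $B_\alpha$ can be reachable from $\mathcal U$. No non-leaf collector node belongs to $\mathcal U$. Hence (R) and (Z), applied backwards along the path from this leaf, show that the leaf is silent.

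*Step 2: if $\alpha\in A$ and $1\le|\alpha|\le L$, the entry of $B_\alpha$ is silent.* We use downward induction on $|\alpha|$. For $|\alpha|=L$ this is Step 1.

Let $|\alpha|<L$ and $a\in Y$. Then $a\alpha\in A$, so the entry of $B_{a\alpha}$ is silent. This entry is not in $\mathcal U$, and exit $a'$ of $B_\alpha$ is its only in-neighbour that can be reachable. By (Z), $a'$ is silent, and then so is $a$.

Now let $(P,g)$ be a rule such that $p$ and $p'$ are silent in $B_\alpha$ for all $p\in P$. Applying (Z) at its silent check node shows that $g'$ is silent. Applying (Z) at $g'$ shows that $g$ is silent. Neither application is at a node of $\mathcal U$. Thus every gate that is true on $Y$ is silent, including $o$.

*Step 3: $\mathcal U$ is silent.* Since $A$ contains the empty word and every letter, the check nodes of $B_\varnothing$ and the entries of all $B_a$ are silent. There are three cases.

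- If $i=g'$ with $g\ne o$, then $\mathcal U$ consists of such nodes.
- If $i=g$ with $g\ne o$, only $g'$ remains. It has a silent out-neighbour outside $\mathcal U$. This is the check node of a rule for $g$ or, if $g$ is an input, the entry of $B_g$. All other in-neighbours of that node are unreachable, so (Z) applies.
- If $i\in\{o,o'\}$, no entry of a block $B_a$ lies in $\mathcal U$. The argument of Step 2, with $\Sigma$ in place of $Y$, shows that $g$ and $g'$ are silent for all $g\ne o$. Inside $B_\varnothing$ it uses (Z) only at these nodes $g'$ and at the check nodes of their rules, none of which is in $\mathcal U$. This settles $i=o'$. If $i=o$, apply (Z) once more, at the check node of a rule for $o$, to see that $o'$ is silent. ∎

For the lower bound, let $e_u$ be the entry of $B(m,u)$. It is a source of $\mathcal H$. Call $u$ *hidden* from $\mathcal C$ if some $\{e_u\}$-pattern contains $e_u$ and avoids both $\mathcal C$ and the sinks.

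**Lemma 4.** *For every set $\mathcal C$ of nodes of $\mathcal H$, the fraction of words $u\in\Sigma^m$ that are not hidden is at most $|\mathcal C|\kappa^{1-m}$.*

**Proof.** Call a block *touched* if it meets $\mathcal C$. For a given $u$, use (3) with $L=m$. Call a word $\beta$ of length at most $m-1$ *marked* if $B_{\beta b}$ is touched for some $b\in\Sigma$. Define
$$W_\beta=\sum_{\gamma:\ \gamma\beta\text{ is marked}}\kappa^{-|\gamma|},$$
where $\gamma$ may be empty.

Choose $u$ uniformly at random. A fixed block at level $\ell<m$ occurs in (3) with probability $q^{-\ell}$. If it occurs and is touched, it marks one word, of length $m-\ell-1$. Its expected contribution to $W_\varnothing$ is therefore at most
$$q^{-\ell}\kappa^{-(m-\ell-1)}\le\kappa^{1-m}.$$
A fixed block at level $m$ equals $B_\varnothing$ with probability $q^{-m}\le\kappa^{1-m}$. At most $|\mathcal C|$ blocks are touched. By Markov's inequality, for all but a fraction $|\mathcal C|\kappa^{1-m}$ of the words $u$, the block $B_\varnothing$ is untouched and $W_\varnothing<1$. We show that each such $u$ is hidden.

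Call $\beta$ *light* if $W_\beta<1$. A light word is unmarked. If $\beta$ is light and $|\beta|<m-1$, then
$$\sum_{a\in\Sigma}W_{a\beta}\le\kappa W_\beta<\kappa,$$
so fewer than $\kappa$ of the words $a\beta$ are not light.

Call the empty word *active*. Call $\beta b$, with $b\in\Sigma$, active if every suffix of $\beta$, including $\beta$ itself, is light. Blocks indexed by active words are untouched. For active $\alpha$ with $|\alpha|<m$, the set
$$X_\alpha=\{a\in\Sigma: a\alpha\text{ is not active}\}$$
has fewer than $\kappa$ elements, with $X_\varnothing$ empty. Hence $\Phi$ rejects $X_\alpha$.

We now define $\mathcal F$. For active $\alpha$ with $|\alpha|<m$, include the nodes $g,g'$ of $B_\alpha$ for all gates $g$ that are false on $X_\alpha$. For active $\alpha$ with $|\alpha|=m$, include the single node of $B_\alpha$. This set contains $e_u$ and avoids $\mathcal C$ and the sinks. It remains to check (1).

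- In an active block of positive level, $o,o'\in\mathcal F$. So every node $g\ne o$ has two in-neighbours in $\mathcal F$. At each $g'$, the count in (1) is zero or two.
- Consider the check node of a rule $(P,g)$ in such a block. If some $p\in P$ is false, the count is at least two. Otherwise $g$ is true and the count is zero.
- The entry of $B_{a\alpha}$ belongs to $\mathcal F$ exactly when exit $a'$ of $B_\alpha$ does. So the count at every entry other than $e_u$ is zero or two.
- Whether $\beta b$ is active does not depend on $b$. So a parent of leaves in the level-zero collector has either no children or all $q\ge2$ children in $\mathcal F$.

At all remaining nodes other than $e_u$, the count is zero. ∎

The next lemma reduces the degrees and adds paths that make two sensors sufficient generically. The signals on the added paths can always cancel, which preserves the lower bound. The proof is in Appendix A.

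**Lemma 5.** *Let $\mathcal H$ be any acyclic graph with $N$ nodes and edges in total and maximum in-degree $\Delta\ge1$. In polynomial time one can construct an acyclic graph $\mathcal H^*$ with $O(N)$ nodes and in- and out-degrees at most two. It contains the nodes of $\mathcal H$ and two further nodes $\rho_1,\rho_2$, and it has the following properties.*

*(a) It is generically identifiable from $\{\rho_1,\rho_2\}$.*

*(b) If $\mathcal H$ is identifiable from $\mathcal C$, then $\mathcal H^*$ is identifiable from $\mathcal C\cup\{\rho_1,\rho_2\}$.*

*(c) For every node set $\mathcal C^*$ of $\mathcal H^*$ there is a node set $\mathcal C$ of $\mathcal H$, with $|\mathcal C|\le\Delta|\mathcal C^*|$, such that the following holds for every source $e$ of $\mathcal H$. Each $\{e\}$-pattern of $\mathcal H$ avoiding $\mathcal C$ and the sinks extends to an $\{e\}$-pattern of $\mathcal H^*$ avoiding $\mathcal C^*$.*

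*(d) Each source of $\mathcal H$ with out-degree at least two becomes a source with two out-neighbours, both of in-degree one.*

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $\Phi$ be a monotone circuit with $q$ inputs, $\sigma$ gates and minimum weight $\kappa$, and let $m,\lambda\ge1$ be integers. One can construct, in time polynomial in its size, an acyclic graph $\mathcal G$ with in- and out-degrees at most two and*
$$\lambda q^m\le n\le(\lambda+c_0m\sigma)q^m,$$
*such that:*

*(a) $\mathcal G$ is generically identifiable from two nodes.*

*(b) $\kappa^{m-1}/(2\sigma)\le s(\mathcal G)\le3m^2\sigma^2\kappa^{m-1}$.*

*(c) For every $\mathcal C$, the pair $(i,\mathcal N_i^+)$ fails to be identifiable from $\mathcal C$ for at least $\lambda q^m(1-2\sigma|\mathcal C|\kappa^{1-m})$ nodes $i$.*

**Proof.** Apply Lemma 5 to the graph $\mathcal H$ constructed above. Then attach to each $e_u$ a *tail*, which is a path of $\lambda$ new nodes leading into $e_u$. The size and degree bounds follow. Each tail node has a single out-neighbour, from which $\{\rho_1,\rho_2\}$ is reachable. Together with Lemma 5(a), this gives (a).

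By Lemmas 3 and 5, the graph $\mathcal H^*$ is identifiable from at most $2m^2\sigma^2\kappa^{m-1}+2$ nodes. These nodes also suffice for $\mathcal G$. Indeed, if $i$ is outside the tails, its patterns are those of $\mathcal H^*$, by (R). If $i$ is in the tail of $e_u$, a nonempty $\mathcal N_i^+$-pattern contains all later tail nodes and $e_u$. By Lemma 5(d), it also contains the out-neighbours of $e_u$. Removing the tail and $e_u$ leaves a nonempty $\mathcal N_{e_u}^+$-pattern of $\mathcal H^*$, which must contain a sensor. This proves the upper bound in (b).

Now take any $\mathcal C$. By Lemmas 4 and 5(c), for at least a fraction $1-2\sigma|\mathcal C|\kappa^{1-m}$ of the words $u$, some $\{e_u\}$-pattern of $\mathcal H^*$ contains $e_u$ and avoids $\mathcal C$. Here we first move each sensor lying in a tail to the node $e_u$ at its end, so the tails of these words contain no sensors either.

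For any node $i$ in such a tail, adding the tail nodes after $i$ gives a nonempty $\mathcal N_i^+$-pattern avoiding $\mathcal C$. Lemma 2 proves (c), which implies the lower bound in (b). ∎

## VII. Hardness of sensor placement

We need circuits whose minimum weight is hard to estimate. Dinur and Safra [14] proved NP-hardness for factors $2^{\log^{1-o(1)}\sigma}$. Charikar, Naamad and Wirth [15] obtained polynomial factors under an average-case conjecture; see also [16]. These gaps do not suffice here, so we prove the following auxiliary lemma in Appendix B.

**Lemma 6.** *For every $0<\delta<1/2$ there are an integer $c\ge1$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a monotone circuit with $q$ inputs and $\sigma\le q^c$ gates. If $\varphi$ is satisfiable, then $\kappa\le q^\delta$. Otherwise $\kappa\ge q^{1-\delta}$. The number $q$ can be required to exceed any fixed constant.*

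**Theorem 3.** *Fix $0<\varepsilon<1/2$. Consider acyclic graphs with in- and out-degrees at most two that are generically identifiable from two nodes. On this class it is NP-hard to distinguish the following cases.*

*(i) $s(\mathcal G)\le n^\varepsilon$.*

*(ii) For every $\mathcal C$ with $|\mathcal C|\le n^{1-\varepsilon}$, the pair $(i,\mathcal N_i^+)$ is identifiable from $\mathcal C$ for at most $\varepsilon n$ nodes $i$.*

**Proof.** Apply Lemma 6 with $\delta=\varepsilon/4$, and then Theorem 2 with
$$m=\lceil(2c+2)/\delta\rceil,\qquad\lambda=q^{c+1}.$$
Since $m$ is constant, this takes polynomial time. We take $q$ large in terms of $\varepsilon$, so that $q^{m+c+1}\le n\le2q^{m+c+1}$.

If $\varphi$ is satisfiable, then
$$s(\mathcal G)\le3m^2q^{2c+\delta m}\le q^{2\delta m}\le n^\varepsilon .$$
If $\varphi$ is unsatisfiable and $|\mathcal C|\le n^{1-\varepsilon}$, then
$$2\sigma|\mathcal C|\kappa^{1-m}\le4q^{\,2c+1+(1-\varepsilon)m-(1-\delta)(m-1)}\le4q^{\,2c+2-3\delta m}\le 4/q .$$
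By Theorem 2(c), the number of identifiable pairs is at most
$$c_0m\sigma q^m+4\lambda q^{m-1}\le(c_0m+4)\,n/q\le\varepsilon n.\qquad∎$$

**Corollary 1.** *For every fixed $0<\varepsilon<1$, approximating $s(\mathcal G)$ within $n^{1-\varepsilon}$ is NP-hard, even on the class in Theorem 3.*

**Proof.** Use Theorem 3 with $\varepsilon/2$. In case (ii) we have $s(\mathcal G)>n^{1-\varepsilon/2}$. ∎

Measuring all nodes gives ratio at most $n$ on every graph with an edge. The exponent in Corollary 1 is therefore optimal.

## VIII. Comparison to generic sensor placement

Generic and global identifiability can both be checked in polynomial time [1], [3]. Their placement problems nevertheless differ greatly.

Let $f(\mathcal C)$ be the sum, over all $i$, of the generic ranks of $T_{\mathcal C,\mathcal N_i^+}$. These ranks count vertex-disjoint paths and are computable by maximum flow [3]. The function $f$ is integer-valued, nondecreasing and submodular, and it vanishes on the empty set. Generic identifiability means $f(\mathcal C)=f(\mathcal V)$. For such functions, Wolsey [20] proved that the greedy algorithm reaches $f(\mathcal V)$ with at most $1+\ln\max_v f(\{v\})$ times the optimal number of elements. Generic placement thus has a $(1+\ln n)$-approximation, in contrast to Corollary 1.

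The bounds of two on the out-degree and on the number of generic sensors cannot be lowered. If all out-degrees are at most one, each entry of $T$ that corresponds to a path is a product of edge gains, possibly divided by one minus a cycle gain. Such an entry never vanishes. It is then optimal to measure one node in each weakly connected component with an edge, namely its sink or a node of its cycle. Generic identifiability from a single node forces this case.

Finally, reversing all edges transposes $G$ and $T$. Theorems 1 and 3 therefore also apply, with columns replaced by rows, to the dual problem in which all nodes are measured and the excited nodes are to be chosen. The generic version of that problem is studied in [6].

## IX. Conclusions

We have established two limits on sensor placement for global identifiability. On random networks in the density range of Theorem 1, one sensor set that serves all network matrices must contain almost every node, although each matrix is determined by $O(d^2)$ nodes. On acyclic networks with in- and out-degrees at most two, the minimum number of sensors cannot be approximated within $n^{1-\varepsilon}$ in polynomial time unless P = NP. Under that assumption, the efficient test of [1] cannot be extended to a placement algorithm with a substantially better worst-case ratio than measuring everything.

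Our construction relies on one-way edges and on highly nonplanar links. The approximability of the sensor number for bidirectional and for planar networks is not settled here.

## Appendix

### A. Proof of Lemma 5

*Construction.* First apply the following operations for as long as possible. Each creates a new node $\hat v$.

- *Out-split.* If $v$ has at least three out-neighbours, choose two of them, $j_1$ and $j_2$. Replace $(v,j_1),(v,j_2)$ by $(v,\hat v),(\hat v,j_1),(\hat v,j_2)$.
- *In-split.* If $v$ has at least three in-neighbours, choose two of them, $j_1$ and $j_2$. Replace $(j_1,v),(j_2,v)$ by $(j_1,\hat v),(j_2,\hat v),(\hat v,v)$.

Each operation lowers one excessive degree and creates none. After $O(N)$ operations we obtain a graph $\mathcal H_1$ with in- and out-degrees at most two, and with the same sources and sinks as $\mathcal H$.

Next, consider each node $k$ of $\mathcal H_1$ with two out-neighbours $j_1,j_2$. For $b=1,2$, replace $(k,j_b)$ by a path $k\to x\to y\to j_b$, and add a node $\tau$ with edges $x\to\tau$ and $y\to\tau$. The nodes $x,y,\tau$ are new for each edge. Call $\tau$ a *tap* of colour $b$.

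Give each sink of $\mathcal H_1$ two new out-neighbours, which are taps of colours 1 and 2. Finally, make the taps of colour $b$ the leaves of a binary tree directed towards a root $\rho_b$. This is $\mathcal H^*$. It is acyclic and satisfies the size bound, the degree bounds and (d).

*Proof of (a).* Every node outside the two trees has a path to either root that avoids the other tree, passing through a former sink. Every tree node reaches its own root. This handles nodes with one out-neighbour.

If a node of $\mathcal H_1$ has two out-neighbours in $\mathcal H^*$, they lead to taps of different colours, and so to the roots along disjoint paths. A node $x$ or $y$ has a tap as one out-neighbour. This tap reaches its own root within its tree, and the other out-neighbour reaches the other root while avoiding that tree. The path criterion of [3] now applies.

*Proof of (b).* We first show that a split preserves identifiability. Let $\mathcal U=\mathcal N_i^+$ in the graph after the split, and let $\mathcal F$ be a $\mathcal U$-pattern avoiding $\mathcal C$. Put $i_0=i$ if $i\ne\hat v$. If $i=\hat v$, put $i_0=v$ for an out-split and $i_0=j_1$ for an in-split. Let $\mathcal U_0$ be the out-neighbourhood of $i_0$ before the split. Then $\mathcal U\setminus\{\hat v\}\subseteq\mathcal U_0$.

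We claim that $\mathcal F\setminus\{\hat v\}$ is a $\mathcal U_0$-pattern before the split.

- For an out-split, only the conditions at $j_1,j_2$ change. If one of them is required, then $i_0\ne v$ and $\hat v\notin\mathcal U$. Hence $\hat v\in\mathcal F$ exactly when $v\in\mathcal F$, and the counts agree.
- For an in-split, only the condition at $v$ changes. If it is required, neither $v$ nor $\hat v$ is in $\mathcal U$. Were the old count equal to one, one of the conditions at $v$ and $\hat v$ would force $\hat v\in\mathcal F$, and the other would force $\hat v\notin\mathcal F$.

Lemma 2 now gives $\mathcal F\subseteq\{\hat v\}$. The set $\{\hat v\}$ is a pattern only if $\mathcal U$ contains $\hat v$ and all its out-neighbours, which is impossible for either split. Hence $\mathcal F$ is empty. It follows that $\mathcal H_1$ is identifiable from $\mathcal C$.

Now let $\mathcal U=\mathcal N_i^+$ in $\mathcal H^*$, and let $\mathcal F$ be a $\mathcal U$-pattern avoiding $\mathcal C\cup\{\rho_1,\rho_2\}$. If $i$ is a tree node or a former sink, then $\mathcal F$ lies on at most one path in each tree. Applying (Z) backwards from the roots shows that it is empty.

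Otherwise put $i_0=i$ if $i$ belongs to $\mathcal H_1$. If $i$ lies on a subdivided edge, let $i_0$ be the starting node of that edge. On every subdivided edge starting at $k\ne i_0$, the nodes $x,y$ belong to $\mathcal F$ exactly when $k$ does. The restriction of $\mathcal F$ to $\mathcal H_1$ is therefore an $\mathcal N_{i_0}^+$-pattern of $\mathcal H_1$, so it is empty. Three cases remain.

- If $i=i_0$ has one out-neighbour, that node is in $\mathcal H_1$ and is silent.
- If $i=i_0$ has two out-neighbours, consider either path $i\to x\to y\to j$. Applying (Z) at $j$ and then at $y$ shows that $x$ is silent.
- If $i$ is a node $x$ or $y$, its out-neighbour outside the trees is silent. This is immediate for $i=y$, and follows from (Z) at $j$ for $i=x$. By (R), $\mathcal F$ lies on the path from the tap of $i$ to a measured root, and (Z) shows that this path is silent.

In each case $\mathcal U$ is silent, so $\mathcal F$ is empty.

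*Proof of (c).* A node of $\mathcal H$ is its own *origin*. The origins of a new node outside the trees are the nodes of $\mathcal H$ from which it can be reached through new nodes only.

Each such new node leads, through new nodes, to some node $k$ of $\mathcal H$. A path between nodes of $\mathcal H$ whose interior nodes are new always corresponds to an edge of $\mathcal H$. So the origins are in-neighbours of $k$ in $\mathcal H$, and there are at most $\Delta$ of them. Let $\mathcal C$ consist of all origins of the nodes of $\mathcal C^*$ outside the trees.

Extend a given pattern $\mathcal F$ along the construction, as follows.

- At an out-split, include $\hat v$ exactly when $v$ is included.
- At an in-split, include $\hat v$ exactly when the pattern meets both $\{j_1,j_2\}$ and the rest of the old set $\{v\}\cup\mathcal N_v^-$.
- On a subdivided edge, include $x,y$ exactly when its starting node is included.

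Include no tree node. Each step preserves (1). In particular, the tap of a subdivided edge has zero or two included in-neighbours, and the tap of a former sink has none.

Every included node other than $e$ has an included in-neighbour. Walking backwards shows that every included node has an origin in $\mathcal F$. Since $\mathcal F$ avoids $\mathcal C$, its extension avoids $\mathcal C^*$. ∎

### B. Proof of Lemma 6

We encode partial assignments by neighbourhoods in an expander, following Umans' use of dispersers [17]. The circuit then searches for an assignment using hash tables. Hashing inside monotone circuits was also used by Marx [18].

We need the following theorem of Guruswami, Umans and Vadhan [19, Theorem 1.3]. For fixed $\eta>0$ and all $2\le K\le N$, there is a bipartite graph with $N$ left nodes, left degree
$$D=O\big((\log N\log K)^{1+1/\eta}\big),$$
and at most $D^2K^{1+\eta}$ right nodes, in which any $K$ left nodes have at least $KD/2$ neighbours. Neighbours are computable in time polynomial in $\log N+\log D$.

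*Encoding.* Fix an integer $r\ge4/\delta$. By adding unused variables, assume that the number $\nu$ of variables of $\varphi$ is large and at least the number of clauses. Put
$$h=\nu^{r+4},\qquad K=h^{r+1},\qquad q=h^{r+4}.$$
Take the expander with $N=2^{\nu+1}$ and $\eta=1/(r+1)$. For large $\nu$ we have $K\le N$ and $\nu D\le h$, and there are at most $q$ right nodes.

Regard the right nodes as elements of a set $\Sigma$ of size $q$, and the binary words $\pi$ of length at most $\nu$ as distinct left nodes. Write $\Gamma(\pi)\subseteq\Sigma$ for the neighbourhood of $\pi$. Since $h^r\le K/2$, expansion gives
$$|X|<h^r\ \Longrightarrow\ \text{fewer than }K\text{ words satisfy }\Gamma(\pi)\subseteq X.\tag{4}$$

*Registers.* A register of length $j$ consists of a flag wire and wires $(k,b)$ for $1\le k\le j$ and $b\in\{0,1\}$. The *code* of $\pi\in\{0,1\}^j$ turns on exactly the flag and the wires $(k,\pi_k)$. A register *covers* $\pi$ if at least these wires are on.

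Given a Boolean circuit for a function $f$ on $\{0,1\}^j$, push its negations to the inputs, read the literals from the register, and take the AND with the flag. This gives a monotone circuit $f^+$ of proportional size. It equals $f(\pi)$ on the code of $\pi$, and it is at least $f(\pi)$ on any register covering $\pi$. It vanishes on the zero register.

*The circuit.* Let $x_a$, for $a\in\Sigma$, denote the inputs. For each of the first $\nu K^2$ primes $\mu$, build registers $R_\mu(j,t)$ of length $j$, where $0\le j\le\nu$ and $t\in\mathbb Z/\mu\mathbb Z$. At length zero, only $R_\mu(0,0)$ has its flag on.

For $j<\nu$, let $f_{j,a,b}(\pi)$ be true when $a\notin\Gamma(\pi b)$. Define
$$E_\mu(j,t,b)=\operatorname{flag}(R_\mu(j,t))\wedge\bigwedge_{a\in\Sigma}\Big(x_a\vee f_{j,a,b}^+(R_\mu(j,t))\Big).$$
Append the bit $b$ to $R_\mu(j,t)$, and take the AND of every wire with $E_\mu(j,t,b)$. Let $R_\mu(j+1,t')$ be the wirewise OR of the resulting registers over all $(t,b)$ with $2t+b\equiv t'\pmod\mu$. The output is
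$$\Phi=\bigwedge_\mu\ \bigvee_t\ \varphi^+(R_\mu(\nu,t)).$$

By Chebyshev's estimate the primes are polynomially bounded in $\nu$, so the construction has polynomial size and takes polynomial time. Expand large gates into binary ones. Replace the constants 1 and 0 by the OR and the AND of all inputs, respectively. This does not affect nonempty proper subsets of $\Sigma$, and the empty set is now rejected.

*Satisfiable case.* Let $X$ be the union of the sets $\Gamma(\pi)$ over the nonempty prefixes $\pi$ of a satisfying assignment. Then $1\le|X|\le\nu D\le h$.

Read words as binary integers. By induction on length, $R_\mu(|\pi|,\pi\bmod\mu)$ covers each of these prefixes, for every $\mu$. Indeed, for the next bit $b$, every $a$ either lies in $\Gamma(\pi b)\subseteq X$ or makes $f^+_{|\pi|,a,b}$ true. Hence $\Phi$ accepts $X$, and $\kappa\le h\le q^\delta$.

*Unsatisfiable case.* Let $1\le|X|<h^r$. Call a word *live* if $\Gamma(\pi)\subseteq X$ for each of its nonempty prefixes $\pi$, including itself. By (4), there are fewer than $K$ nonempty live words.

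The difference of two distinct words of equal length is nonzero and has fewer than $\nu$ prime factors. So one of our $\nu K^2$ primes, say $\mu$, gives distinct residues to all live words of any given length.

For this $\mu$, we claim that $R_\mu(j,t)$ is the code of the live word of length $j$ and residue $t$ if there is one, and is zero otherwise. This holds for $j=0$. A zero register contributes nothing at the next length. The code of a live word $\pi$ contributes the code of $\pi b$ exactly when $\Gamma(\pi b)\subseteq X$, that is, when $\pi b$ is live. Distinct contributions go to distinct registers by the choice of $\mu$. This proves the claim.

No word satisfies $\varphi$, so every $\varphi^+(R_\mu(\nu,t))$ is false. Thus $\Phi$ rejects $X$, and $\kappa\ge h^r\ge q^{1-\delta}$. ∎
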